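# SenseSafe: Safe Exploration of Nonlinear Systems without Observing the State

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on hardware must respect safety constraints from its first episode, and it perceives the world through noisy sensors. Existing guarantees for safe exploration of nonlinear systems assume exact state measurements. We remove this assumption. For bounded dynamics in a reproducing kernel Hilbert space (RKHS) with Gaussian process noise, our algorithm SenseSafe is safe in every episode and finds a globally $\epsilon$-optimal safe policy. The sensor is unknown, and no observability condition is required. With the squared exponential kernel and a seed policy of safety margin $\zeta$, the algorithm needs $(T^2\zeta^{-3}\epsilon^{-2})^{1+o(1)}$ episodes of length $T$. We prove that neither the exponent of $\zeta$ nor that of $\epsilon$ can be lowered. If the sensor returns a noisy image of the state under an unknown bi-Lipschitz map, a second variant has regret $TN^{1/2+o(1)}/\zeta$ over $N$ safe episodes, and the cubic price of safety becomes quadratic.

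## 1 Introduction

Safe exploration asks a reinforcement learning (RL) agent to find a good policy while every policy it tries satisfies a constraint. For continuous systems, the main approach is to learn a probabilistic model, act pessimistically about the constraint, and seek out the model's uncertainty. As et al. (2025) proved that their algorithm ActSafe, which follows this approach, is safe and has finite sample complexity for RKHS dynamics.

That theorem assumes that the agent sees the state. The applications that motivate it, including ActSafe's own vision experiments, use cameras and learned latent models. The proof does not carry over to them, because neither the inputs nor the outputs of the regression problem are observed.

The theory of partially observable Markov decision processes (POMDPs) does not fill this gap. Its main results need the map from state distributions to observation distributions to have a bounded inverse. On a continuous state space this fails even for the sensor "state plus Gaussian noise".

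We show that safe exploration from observations is possible nonetheless, and we determine what it costs.

**Contributions**

- We prove safety and global near-optimality for nonlinear systems seen through an *arbitrary* unknown sensor (Theorem 4.6). The main tool is a quantitative Cayley–Hamilton theorem for controlled filters on an infinite-dimensional space.
- For noisy bi-Lipschitz sensors, we prove square-root regret up to a quasi-polylogarithmic factor, with safety in every episode and no forced exploration (Theorem 4.8).
- We prove a lower bound that matches the exponents of the first result (Theorem 5.1). A poor sensor can therefore cost almost a full extra factor $1/\zeta$.

To our knowledge, both upper bounds are new even without the constraint.

## 2 Related Works

**Provably safe exploration.** Sui et al. (2015) introduced safe set expansion with Gaussian processes (GPs). For RKHS dynamics, the setting of Kakade et al. (2020), As et al. (2025) prove optimality within a reachable set of policies. Wendl et al. (2026) bound the cumulative regret, and Prajapat et al. (2025) and Vignola et al. (2026) give further sample complexity results. In tabular and linear problems, a seed with margin $\zeta$ gives regret of leading order $\sqrt N/\zeta$ (Liu et al., 2021; Kitamura et al., 2025). All of these works observe the state.

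**Learning under partial observability.** General POMDPs need exponentially many episodes in the horizon (Krishnamurthy et al., 2016). Polynomial bounds hold for revealing POMDPs and well-conditioned predictive state representations (Liu et al., 2022, 2023; Chen et al., 2023a). We borrow from these works the probing policies and the plan of combining a telescoping decomposition with a potential argument. They assume a stability property, whereas we prove one. For continuous latent states, Mhammedi et al. (2020) and Song et al. (2024) assume that each observation determines the state exactly.

**Finite windows.** If the filter forgets its past at rate $\rho$, one can treat the last $\log(1/\epsilon)/\rho$ steps as a state (Kara and Yüksel, 2023; Jordan and Kamgarpour, 2026). Zaccaria et al. (2026) extend this approach to constrained POMDPs. The number of such windows is a power of $1/\epsilon$ whose exponent grows with $1/\rho$. Our windows have length $o(\log(1/\epsilon))$, which removes this loss from the exponent.

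## 3 Problem Setting

In each episode, the hidden state $s_t\in\mathbb R^d$ and the observation $o_t\in\mathcal Y$ follow
$$s_0\sim\mathcal N(0,\sigma^2I),\qquad o_t\sim O^*(\cdot\mid s_t),\qquad s_{t+1}=f^*(s_t,a_t)+w_t .$$
A *sensor* $O$ is a measurable conditional density with respect to a $\sigma$-finite measure $do$ on a standard Borel space $\mathcal Y$. The model $M^*=(f^*,O^*)$ is unknown. The agent sees only $\tau=(o_0,a_0,\dots,o_{T-1},a_{T-1})$.

The return $r(\tau)$ and the cost $c(\tau)$ are known functions with values in $[0,1]$. Measured rewards and collision flags can be included in $o_t$. Policies may be randomized and may use the whole history, so mixtures of policies are policies. We write $P^\pi_M$ for the law of $\tau$, and $J_r(\pi,M)$ and $J_c(\pi,M)$ for the expected return and cost. We omit $M$ when $M=M^*$.

**Task.** A policy is *safe* if $J_c(\pi)\le\bar c$ for a given budget $\bar c$. Let $J^*$ be the supremum of $J_r$ over all safe policies. In episodes $n=1,\dots,N$ the agent must deploy safe policies $\bar\pi_n$. It then either returns a safe policy with $J_r\ge J^*-\epsilon$, or is judged by its regret $\sum_n(J^*-J_r(\bar\pi_n))$. Throughout, $N\ge16$ and $\epsilon,\delta\in(0,1)$.

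## 4 SenseSafe: Safe Exploration from Observations

### 4.1 Assumptions

**Assumption 4.1 (Process noise).** The $w_t$ are independent with law $\mathcal N(0,\sigma^2I)$, and $\sigma>0$ is known.

**Assumption 4.2 (Safe seed).** We know a policy $\pi^0$ and a margin $\zeta\in(0,1]$ with $J_c(\pi^0)\le\bar c-\zeta$.

**Assumption 4.3 (Model class).** $M^*$ belongs to a known class $\mathcal F\times\mathcal O$. Each coordinate of each $f\in\mathcal F$ is bounded by $R$ and has norm at most $B$ in the RKHS of a bounded measurable kernel $k$. The set $\mathcal O$ is finite.

**Assumption 4.4 (Actions).** One of the following holds.

1. The action set $\mathcal A$ is finite.
2. $\mathcal A=[-1,1]^{d_a}$, and for some $\varrho>1$ every $f(s,\cdot)$ with $f\in\mathcal F$ extends holomorphically to the product of closed Bernstein ellipses of parameter $\varrho$, with coordinates still bounded by $R$.

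The second case holds, for a suitable $R$, whenever $k$ is a bounded kernel in $s$ times a squared exponential or polynomial kernel in $a$. It includes control-affine systems. Let $\mu$ be the uniform law on $\mathcal A$ in the first case and the product arcsine law in the second.

Let $\gamma$ be the maximum information gain, that is, the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $NT$ points in $[-R_N,R_N]^d\times\mathcal A$. Here $R_N=R+\sigma\sqrt{2\log(8dNT/\delta)}$. Put
$$\beta=d\,(B^2/2+\gamma)+\log|\mathcal O|+3\log(2/\delta).$$
For the squared exponential kernel, $\gamma$ is polylogarithmic in $NT/\delta$ (Srinivas et al., 2012).

### 4.2 SenseSafe: Algorithmic Framework

**Calibration without states.** The function $f^*$ need not be identifiable, so we calibrate laws of trajectories instead. Consider a reference process that draws its sensor once, uniformly from $\mathcal O$. It draws each coordinate of each next state from the GP predictive law given all earlier hidden transitions, using the kernel $k$ and noise variance $\sigma^2$. Let $\hat P_n$ be its conditional law of the $n$-th trajectory given the earlier ones.

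With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define the plausible models and the uncertainty of a policy by
$$\mathcal M_n=\Big\{M\in\mathcal F\times\mathcal O:\sum_{i<n}H^2(P_M^{\bar\pi_i},\hat P_i)\le\beta\Big\},\qquad W_n(\pi)=\sup_{M,M'\in\mathcal M_n}\mathrm{TV}(P^\pi_M,P^\pi_{M'}).$$

**Lemma 4.5 (Calibration).** For any rule that selects the policies, $M^*\in\mathcal M_{N+1}\subseteq\dots\subseteq\mathcal M_1$ with probability at least $1-\delta$.

**Algorithm sketch.** SenseSafe finds a policy on which the plausible models disagree. It spends the margin of the seed on following this policy up to a random time and then probing with random actions. Let $\pi^{(t)}$ be the policy that takes $a_0,\dots,a_{t-1}$ from $\pi$ and all later actions independently from $\mu$.

> **Algorithm 1: SenseSafe (arbitrary sensors)**
>
> For $n=1,\dots,N$:
> 1. Choose $\pi_n$ with $W_n(\pi_n)\ge\frac12\sup_\pi W_n(\pi)$.
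> 2. Deploy the mixture $\bar\pi_n=(1-\zeta)\pi^0+\frac\zeta T\sum_{t=0}^{T-1}\pi_n^{(t)}$.
>
> Return an $\epsilon/2$-maximizer $\tilde\pi$ of $\inf_{M\in\mathcal M_{N+1}}J_r(\pi,M)$ subject to $\sup_{M\in\mathcal M_{N+1}}J_c(\pi,M)\le\bar c$.

We assume as usual that approximate maximizers are selected measurably. Whenever a required choice does not exist, the algorithms use $\pi^0$.

**Theorem 4.6 (Arbitrary sensors).** Let Assumptions 4.1–4.4 hold. Every policy deployed by Algorithm 1 is safe. Moreover, there is a constant $C$, depending only on $d$, $R/\sigma$, and $|\mathcal A|$ or $(d_a,\varrho)$, with the following property. If
$$\frac{N}{\beta\,\omega(N)}\ge\frac{T^2}{\zeta^3\epsilon^2},\qquad\text{where }\ \omega(N)=\exp\!\Big(C(\log N)^{1-\frac1{2d+6}}\Big)=N^{o(1)},$$
then with probability at least $1-\delta$ the output $\tilde\pi$ is safe and $J_r(\tilde\pi)\ge J^*-\epsilon$.

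The sensors enter this bound only through $\log|\mathcal O|$. They may be quantized, occluded, or blind to velocities. The benchmark is the best of all safe history-dependent policies. The condition is linear in $\gamma$, whereas the fully observed bounds of As et al. (2025) and Vignola et al. (2026) need $\gamma^3=o(N)$. Those works do not need Assumption 4.4.

**Interpretation.** In a linear system of order $n$, whatever is invisible for $n$ steps is invisible forever. The same holds for finite probabilistic automata (Tzeng, 1992). Lemma A.3 is a robust version for our infinite-dimensional filter. It says that a change of belief that matters at accuracy $\epsilon$ can be seen within $o(\log(1/\epsilon))$ steps, at size $\epsilon^{1+o(1)}$. Random probing over so few steps is cheap.

The constant $C$ in our proof is exponential in $dR^2/\sigma^2$, so Theorem 4.6 is a statement about exponents. The next result avoids this dependence.

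### 4.3 Informative Sensors

**Assumption 4.7 (Noisy camera).** Every $O\in\mathcal O$ outputs $h(s)+v$, together with an arbitrary flag from a fixed finite set. Here $v\sim\mathcal N(0,\sigma^2I_{d_o})$, and the map $h$, which depends on $O$, satisfies
$$\lambda^{-1}|s-s'|\le|h(s)-h(s')|\le\lambda|s-s'|.$$

Other positive noise levels are covered by rescaling the observation, which changes $\lambda$. Such a sensor does not determine the state, and it has no bounded inverse on distributions. Even so, it makes probing unnecessary. It suffices to move an optimistic policy toward the seed, as Hutchinson et al. (2024) do for linear bandits.

> **Algorithm 2: SenseSafe (informative sensors)**
>
> For $n=1,\dots,N$:
> 1. Choose a $1/N$-maximizer $(\pi_n,M_n)$ of $J_r(\pi,M)$ subject to $M\in\mathcal M_n$ and $J_c(\pi,M)\le\bar c$.
> 2. Deploy $\bar\pi_n=\kappa_n\pi_n+(1-\kappa_n)\pi^0$, where $\kappa_n=\zeta/(\zeta+W_n(\pi_n))$.

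**Theorem 4.8 (Regret).** Let Assumptions 4.1–4.4 and 4.7 hold. With probability at least $1-\delta$, every policy deployed by Algorithm 2 is safe and
$$\sum_{n=1}^N\big(J^*-J_r(\bar\pi_n)\big)\le\Big(\frac R\sigma+\log(NT)\Big)^{C\log\log N}\;\frac{T\sqrt{\beta N}}{\zeta}.$$
The constant $C$ depends only on $d$, $d_o$, $\lambda$, the number of flags, and $|\mathcal A|$ or $(d_a,\varrho)$.

The uniform mixture of the deployed policies is safe. When $\beta$ is polylogarithmic, it is $\epsilon$-optimal after $(T^2\zeta^{-2}\epsilon^{-2})^{1+o(1)}$ episodes.

## 5 Is the Cubic Price of Safety Necessary?

Algorithm 1 explores in only a fraction $\zeta$ of its episodes. For general sensors, no algorithm does substantially better.

**Theorem 5.1 (Lower bound).** For every $\upsilon\in(0,1]$ there are $B$, $R$ and $\zeta_0>0$ such that the following holds for all $\zeta\le\zeta_0$ and $\epsilon\le1/8$. There is a family of problems satisfying Assumptions 4.1–4.4 with
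$$d=3,\quad\sigma=1,\quad|\mathcal A|=4,\quad\operatorname{rank}k=32,\quad T=O(\log\tfrac1\zeta),\quad\log|\mathcal O|=O(\log^2\tfrac1\zeta).$$
Suppose that on each problem of the family, with probability at least $3/4$, an algorithm deploys only safe policies and returns a safe $\epsilon$-optimal policy. Then
$$N\ge\zeta^{-3+\upsilon}\,\epsilon^{-2}.$$

On this family, Theorem 4.6 gives $(\zeta^{-3}\epsilon^{-2})^{1+o(1)}$. In the construction, a cost must be estimated to accuracy $\zeta\epsilon$. The informative experiments are risky, so they can be run with probability only $O(\zeta)$. Chen et al. (2023b) used costly revealing actions in a similar way for unconstrained regret lower bounds.

## 6 Conclusions

For bounded nonlinear systems with Gaussian noise, safe exploration needs neither state measurements nor observability. Hiding the state leaves the exponent of the accuracy unchanged. It can raise the exponent of the safety margin from two to three, and a noisy camera is enough to bring it back to two.

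Our results are statistical, and we do not claim that the optimization steps can be solved efficiently. Safety refers to the expected cost of a randomized policy, and rewards and costs must be observable. We have not tried to optimize the subpolynomial factors.

## A Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the $L^1$ norm and for the total variation norm of a signed measure. Constants $C$ may change from line to line. They have the dependence stated in the theorem being proved.

Let $\phi_x$ be the density of $\mathcal N(x,\sigma^2I)$. For a signed measure $\nu$ on $X=[-R,R]^d$, put $G\nu=\int\phi_x\,\nu(dx)$. We call $G\nu$ a *mixture* if $\nu\ge0$, and a *belief* if also $\|\nu\|=1$.

For a model $M=(f,O)$ and $x\in L^1(\mathbb R^d)$, define
$$(Ox)(o)=\int O(o|s)\,x(s)\,ds,\qquad K(o,a)x=\int\phi_{f(s,a)}\,O(o|s)\,x(s)\,ds .$$
Pushing $O(o|s)x(s)\,ds$ forward under $f(\cdot,a)$ shows that
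$$K(o,a)x=G\nu\quad\text{for some $\nu$ with }\|\nu\|\le(O|x|)(o).\tag{1}$$
For almost every $o$, the map $a\mapsto K(o,a)x$ is continuous. The suprema over $a$ below are therefore measurable.

Stars refer to $M^*$. Write $K_t=K(o_t,a_t)$. The unnormalized filters are
$$x_t=K_{t-1}\cdots K_0\phi_0,\qquad y_t=K^*_{t-1}\cdots K_0^*\phi_0 .$$
Their normalizations are the beliefs $b_t=y_t/\|y_t\|$ and $b_t'=x_t/\|x_t\|$, which we set to $\phi_0$ when undefined.

A policy defines a measure $d\pi=\prod_t do_t\,\pi(da_t\mid o_{0:t},a_{0:t-1})$. Under $M^*$, the history of the first $t$ steps has law $\|y_t\|\,d\pi$. Hence, for any two models, both $\mathrm{TV}$ and $H^2$ are linear under mixtures of policies. We abbreviate these distances between $P^\pi_{M^*}$ and $P^\pi_M$ by $\mathrm{TV}_\pi$ and $H^2_\pi$.

Let $P,Q$ be two laws of a pair $(u,v)$. The triangle inequality and data processing give $H(P_uP_{v|u},P_uQ_{v|u})\le H(P,Q)+H(P_u,Q_u)\le2H(P,Q)$. That is,
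$$\mathbb E_{u\sim P}\,H^2(P_{v|u},Q_{v|u})\le4H^2(P,Q).\tag{2}$$

**Proof of Lemma 4.5.** We combine arguments of Kakade et al. (2005) and Foster et al. (2021). Fix all hidden transitions and one coordinate. Let $\mathbf y$ be the outputs and $\mathbf f$ the values of that coordinate of $f^*$ at the inputs. The product of the GP predictive densities is $\mathcal N(\mathbf y;0,\mathbf K+\sigma^2I)$. The ridge regression identity gives
$$\mathbf y^\top(\mathbf K+\sigma^2I)^{-1}\mathbf y=\min_g\big\{\sigma^{-2}|\mathbf y-\mathbf g|^2+\|g\|_k^2\big\}\le\sigma^{-2}|\mathbf y-\mathbf f|^2+B^2 .$$

Let $\mathcal E$ be the event that all states lie in $[-R_N,R_N]^d$, so $\Pr(\mathcal E^c)\le\delta/4$. On $\mathcal E$, the reference density of states and observations is at least $e^{-\Gamma}$ times the true one, where $\Gamma=d(B^2/2+\gamma)+\log|\mathcal O|$.

Let $\mathcal L$ be the reference-to-true likelihood ratio of the observed trajectories. Integrating out the states gives $\mathcal L\ge e^{-\Gamma}\Pr(\mathcal E\mid\text{trajectories})$. By Markov's inequality, $\mathcal L\ge e^{-\Gamma}/2$ with probability at least $1-\delta/2$.

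Put $H_n=H(P^{\bar\pi_n}_{M^*},\hat P_n)$. The square root of the $n$-th factor of $\mathcal L$ has conditional mean $1-H_n^2/2$. So $\sqrt{\mathcal L}\exp(\frac12\sum_nH_n^2)$ has mean at most one, and it is at most $2/\delta$ with probability at least $1-\delta/2$. On both events, $\sum_nH_n^2\le\beta$. ∎

In Sections A.3 and A.4 we work on the event of Lemma 4.5. There, the triangle inequality gives
$$\sum_{i<n}H^2_{\bar\pi_i}\le4\beta\qquad\text{for every }M\in\mathcal M_n.\tag{3}$$

**Lemma A.1 (Finite-dimensional approximation).**

(a) For $\xi\in(0,1)$ there are a subspace $V_\xi\subset L^1$ of dimension at most $\lceil8dR^2/\sigma^2+2\log(1/\xi)+1\rceil^d$ and a linear map that sends each $G\nu$ to a point of $V_\xi$ within distance $\xi\|\nu\|$.

(b) If $\mathcal A$ is the cube, then $K(o,a)=\sum_{j\in\mathbb N^{d_a}}\mathsf T_j(a)K^{j}(o)$, where the $\mathsf T_j$ are products of Chebyshev polynomials and
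$$\|K^j(o)x\|\le C_K\,\varrho^{-|j|}\,(O|x|)(o),\qquad C_K=2^{d_a}e^{dR^2/(2\sigma^2)} .$$

*Proof.* (a) The Hermite component of $\phi_x/\phi_0$ of degree $i$ has squared $L^2(\phi_0)$ norm $(|x|^2/\sigma^2)^i/i!$. This is at most $e^{-i}$ for $i\ge8dR^2/\sigma^2$. Keep the degrees below the stated ceiling, and bound the $L^1(\phi_0)$ error by the $L^2(\phi_0)$ error.

(b) For complex $z$ we have $\|\phi_z\|=e^{|\operatorname{Im}z|^2/(2\sigma^2)}$. Apply the Cauchy estimate for Chebyshev coefficients to $a\mapsto\phi_{f(s,a)}$, and integrate over $s$. ∎

The next lemma is a form of the standard elliptical potential argument. Let $\mathcal G$ be a space of bounded measurable functions with dimension $D$, and let $\bar g\ge1$. Call $g$ *regular* if $0\le g\le\bar g$ and $g$ is uniformly within $1/N$ of $\|\sum_jg_j(\cdot)F_j\|$, for some $g_j\in\mathcal G$ and some vectors $F_j$ in a seminormed space.

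**Lemma A.2 (Potential).** For probability measures $\mu_1,\dots,\mu_N$, there are numbers $e_n\ge0$ with $\sum_ne_n\le D\log(1+4ND\bar g^2)$ such that, for every $n$ and every regular $g$,
$$\int g\,d\mu_n\le\frac1N+\Big[e_n\Big(3+2\sum_{i\le n}\int g^2\,d\mu_i\Big)\Big]^{1/2}.$$

*Proof.* Let $\mathbf g$ be the vector of an Auerbach basis of $\mathcal G$ in the supremum norm. Put
$$\Sigma_n=\frac{I}{4D\bar g^2}+\sum_{i\le n}\int\mathbf g\mathbf g^\top d\mu_i,\qquad e_n=\int\mathbf g^\top\Sigma_n^{-1}\mathbf g\,d\mu_n .$$
Then $e_n=\operatorname{tr}(I-\Sigma_n^{-1}\Sigma_{n-1})\le\log(\det\Sigma_n/\det\Sigma_{n-1})$, which gives the bound on the sum.

Let $F=\sum_jg_jF_j$, and let $\varphi$ be a linear functional dominated by the seminorm. Then $\varphi\circ F=\theta^\top\mathbf g$ with $|\theta|_\infty\le2\bar g$. Hence $\theta^\top\Sigma_n\theta\le3+2\sum_{i\le n}\int g^2d\mu_i$. By Cauchy–Schwarz and Hahn–Banach, $\|F\|^2$ is pointwise at most this bound times $\mathbf g^\top\Sigma_n^{-1}\mathbf g$. Integrating against $\mu_n$ proves the claim. ∎

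### A.2 A Cayley–Hamilton Theorem for Controlled Filters

Fix a model. For a continuous seminorm $S$ on $L^1(\mathbb R^d)$, define the seminorm
$$(\mathcal BS)(x)=\int\sup_aS(K(o,a)x)\,do .$$
The operator $\mathcal B$ is monotone, positively homogeneous and subadditive. By (1),
$$S(G\nu)\le S'(G\nu)+\eta\|\nu\|\ \text{ for all }\nu\quad\Longrightarrow\quad\mathcal BS\le\mathcal BS'+\eta\|\cdot\|.\tag{4}$$
In particular $\mathcal B\|\cdot\|\le\|\cdot\|$.

Let $S_0(x)=|\int x|$ and $S_n=\mathcal B^nS_0$. Then $S_0\le S_1\le\dots\le\|\cdot\|$. The number $S_n(x)$ measures how visible a perturbation $x$ can be made in $n$ steps.

Put $\ell=\log N$. Call a quantity *subpolynomial* if it is at most $\exp(C\ell^{1-1/(2d+6)})$.

**Lemma A.3 (Short windows suffice).** There are an integer $1\le L\le T$ and a number $\Lambda\ge1$, with $\Lambda$ and $\ell^L$ subpolynomial, such that every model satisfies
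$$S_T\le\Lambda\big(S_L+\|\cdot\|/N\big).$$

*Proof.* Fix integers $q,m\ge1$ and a number $Q\ge2$. Put $\mathcal C=\mathcal B^q$, and define the seminorms
$$E_j(x)=\inf_{z\in L^1}\big\{\|x-z\|+Q^jS_{jq}(z)\big\},\qquad j\ge0 .$$
These are $K$-functionals in the sense of interpolation theory. They satisfy $S_0=E_0\le E_1\le\dots\le\|\cdot\|$. The seminorm $\mathcal CE_j$ is bounded by both $\|\cdot\|$ and $Q^jS_{(j+1)q}$, so
$$\mathcal CE_j\le E_{j+1}.\tag{5}$$

*Step 1: the seminorms rarely jump.* Let $V=V_{1/Q}$ have dimension $D$. On $V$ consider the norms $F_j=E_j+\|\cdot\|/Q$. Let $\mathrm{vol}_j$ be the maximum of $|\det(v_1,\dots,v_D)|$ over vectors in the unit ball of $F_j$. This sequence is nonincreasing, and $\mathrm{vol}_0/\mathrm{vol}_j\le(Q+1)^D$.

Call $j\ge1$ *good* if $\mathrm{vol}_{j-1}\le2\,\mathrm{vol}_j$. Call all other indices, including $0$, *bad*. There are at most $J=1+D\log_2(Q+1)$ bad indices.

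Let $j$ be good, and let $v_1,\dots,v_D$ attain $\mathrm{vol}_j$. By Cramer's rule, a vector in the unit ball of $F_{j-1}$ has coordinates of size at most $2$ in this basis. Hence $F_j\le2DF_{j-1}$ on $V$.

For $\|\nu\|=1$, take $v\in V$ within $1/Q$ of $G\nu$. Then $\|v\|\le2$, and
$$E_j(G\nu)\le2DF_{j-1}(v)+\frac1Q\le2DE_{j-1}(G\nu)+\frac{7D}Q .$$
Apply (4), then $\mathcal B^{q-1}$, then (5). This gives
$$\mathcal CE_j\le2DE_j+\frac{7D}Q\|\cdot\| .$$

*Step 2: the error term improves itself.* For any $x$ and $z$, apply the last inequality to $x-z$ and use $\mathcal CE_j(z)\le Q^jS_{(j+1)q}(z)$. Since $E_j(x-z)\le E_j(x)+Q^jS_{jq}(z)$, we get
$$\mathcal CE_j(x)\le2DE_j(x)+\frac{7D}Q\|x-z\|+(2D+1)Q^jS_{(j+1)q}(z).$$
Taking the infimum over $z$ shows that, for good $j$,
$$\mathcal CE_j\le2DE_j+\frac{7D}QE_{j+1}.\tag{6}$$

*Step 3: a seminorm that grows slowly.* Let $w_0=1$. Set $w_{j+1}=w_j/Q$ for good $j$ and $w_{j+1}=w_j$ for bad $j$. By (5) and (6), every $j$ satisfies
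$$w_j\,\mathcal CE_j\le2Dw_jE_j+7Dw_{j+1}E_{j+1}.$$
So the seminorm $U=\sum_{j<m}w_jE_j+w_m\|\cdot\|$ satisfies $\mathcal CU\le9DU$. We also have $S_0\le U$, $w_j\le Q^{J-j}$ and $E_j\le Q^jS_{jq}$. Therefore, for every $i$,
$$S_{iq}\le(9D)^iU\le(9D)^iQ^J\big(mS_{mq}+Q^{-m}\|\cdot\|\big).\tag{7}$$

*Step 4: all horizons.* Let $\rho=\int\inf_{x\in X}\phi_x>0$. Splitting off this common part of the Gaussians gives $\|G\nu\|\le\rho S_0(G\nu)+(1-\rho)\|\nu\|$. By (4) and induction,
$$\mathcal B^n\|\cdot\|\le\big(1-(1-\rho)^n\big)S_n+(1-\rho)^n\|\cdot\| .$$
Since $S_T\le S_{T+n}\le\mathcal B^n\|\cdot\|$, it follows that $S_T\le S_n+e^{-\rho n}\|\cdot\|$.

Now choose
$$q=\lceil\ell^{1/(2d+5)}\rceil,\qquad Q=e^{q^2},\qquad m=\lceil\ell/q^2\rceil,\qquad i=\lceil\ell/(\rho q)\rceil,\qquad n=iq .$$
With (7), the claim holds for $L=\min(mq,T)$ and $\Lambda=1+m(9D)^iQ^J$. By Lemma A.1, $D\le Cq^{2d}$. Thus each of $mq$, $i$ and $J\log Q$ is at most $C\ell^{1-1/(2d+5)}$, and $\Lambda$ and $\ell^L$ are subpolynomial. ∎

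### A.3 Proof of Theorem 4.6

Safety is immediate, since $J_c(\bar\pi_n)\le J_c(\pi^0)+\zeta\le\bar c$.

Fix a model $M$. Define seminorms on pairs by
$$\Delta_0(y,x)=\Big|\int y-\int x\Big|,\qquad\Delta_{j+1}(y,x)=\int\sup_a\Delta_j\big(K^*(o,a)y,\,K(o,a)x\big)\,do .$$
They are nondecreasing in $j$, and they satisfy $\Delta_j(0,x)=S_j(x)$ and $\Delta_j(y,0)\le\|y\|$.

*Step 1: random actions measure $\Delta$.* Let $b,b'$ be beliefs and $j\le L+1$. Run $M^*$ from $b$ and $M$ from $b'$ for $j$ steps, with actions drawn from $\mu$. Let $H$ be the Hellinger distance between the two laws. We claim that, for a subpolynomial $\mathsf P\ge1$,
$$\Delta_j(b,b')\le\mathsf P H+1/N.\tag{8}$$

Let $F(\mathbf o,\mathbf a)$ be the difference of the two densities. Then $\Delta_j(b,b')\le\int\sup_{\mathbf a}|F|\,d\mathbf o$ and $\int|F|\,d\mathbf o\,d\mu^{\otimes j}\le2H$. For finite $\mathcal A$, we can take $\mathsf P=2|\mathcal A|^{L+1}$.

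For the cube, expand $F=\sum_{\mathbf i}\mathsf T_{\mathbf i}(\mathbf a)F_{\mathbf i}(\mathbf o)$, so that $\Delta_j(b,b')\le\sum_{\mathbf i}\|F_{\mathbf i}\|$. Lemma A.1(b) gives $\|F_{\mathbf i}\|\le2C_K^j\varrho^{-|\mathbf i|}$. The terms with $|\mathbf i|>p$ thus sum to at most $2C_K^j\varrho^{-p/2}(1-\varrho^{-1/2})^{-jd_a}$. This is at most $1/N$ for some $p\le C\ell$. By orthogonality, each remaining term is at most $2^{jd_a}\cdot2H$. So we can take $\mathsf P=2(2p+2)^{(L+1)d_a}$.

*Step 2: a linear translation between the models.* Let $V=V_{1/N}$ have dimension $D$. Equip $L^1\times L^1$ with the norm $\Delta_L(y,x)+(\|y\|+\|x\|)/N$. By Auerbach's lemma and Hahn–Banach, there is a projection of norm at most $D$ onto $\{0\}\times V$. Write the image of $(y,0)$ as $(0,-\Phi y)$. For $v\in V$, the image of $(y,v)$ is then $(0,v-\Phi y)$. Lemma A.3 gives
$$S_T(v-\Phi y)\le\Lambda_1\big(\Delta_L(y,v)+(\|y\|+\|v\|)/N\big),\qquad\Lambda_1=\Lambda D .$$
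Every mixture $x$ is within $\|x\|/N$ of $V$. Hence, for all mixtures $x$ and all $y\in L^1$,
$$S_T(x-\Phi y)\le\Lambda_1\big(\Delta_L(y,x)+(\|y\|+4\|x\|)/N\big).\tag{9}$$
The map $\Phi$ does not depend on $x$. This lets us express all errors through the true belief alone.

*Step 3: telescoping.* Put $t_0=T-L$, and define the seminorms
$$g(y)=\int\sup_aS_{T-1}\big(K(o,a)\Phi y-\Phi K^*(o,a)y\big)\,do,\qquad g'(y)=\Delta_L(y,\Phi y).$$
For a policy $\pi$, let $\alpha_t=\int S_{T-t}(x_t-\Phi y_t)\,d\pi$. The identity
$$x_{t+1}-\Phi y_{t+1}=K_t(x_t-\Phi y_t)+(K_t\Phi-\Phi K_t^*)y_t$$
gives $\alpha_{t+1}\le\alpha_t+\mathbb E_\pi g(b_t)$, where expectations are under $M^*$. Also
$$2\,\mathrm{TV}_\pi\le\int\Delta_L(y_{t_0},x_{t_0})\,d\pi\le\mathbb E_\pi g'(b_{t_0})+\alpha_{t_0}.$$
Let $g_t=g$ for $t<t_0$ and $g_{t_0}=g'$. Then add the seminorm $S_T(y-\Phi y)$ to $g_0$, to account for $\alpha_0$. We obtain
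$$2\,\mathrm{TV}_\pi\le\sum_{t\le t_0}\mathbb E_\pi\,g_t(b_t).\tag{10}$$

For every mixture $x$, the triangle inequality gives
$$g(y)\le S_T(x-\Phi y)+\int\sup_aS_T\big(K(o,a)x-\Phi K^*(o,a)y\big)\,do,\qquad g'(y)\le\Delta_L(y,x)+S_T(x-\Phi y).$$
Apply (9) to each occurrence of $S_T$. The choice $x=0$ shows that $g_t\le7\Lambda_1\|\cdot\|$. The choice $x=b_t'$, with $b_0=b_0'$, shows that
$$g_t(b_t)\le3\Lambda_1\big(\Delta_{\min(L+1,\,T-t)}(b_t,b_t')+5/N\big).$$
The policies $\pi$ and $\pi^{(t)}$ generate the first $t$ steps identically. So (8) and (2) yield
$$\mathbb E_\pi\,g_t(b_t)^2\le C\Lambda_1^2\big(\mathsf P^2H^2_{\pi^{(t)}}+N^{-2}\big).\tag{11}$$

*Step 4: all policies become certain.* Let $M\in\mathcal M_n$. By (3), the linearity of $H^2$ in the policy, and $H^2\le2$,
$$\sum_{i\le n}\sum_tH^2_{\pi_i^{(t)}}\le\frac{4\beta T}\zeta+2T\le\frac{6\beta T}\zeta .$$

Let $\mathcal G$ be spanned by the coordinates of the approximation of a belief in $V_\xi$, with $\xi=1/(7\Lambda_1N)$. Each $g_t$ is regular on beliefs, with $\bar g=7\Lambda_1$. For each $t$, apply Lemma A.2 to the laws of $b_t$ under $\pi_1,\dots,\pi_N$. The resulting numbers $e_{n,t}$ do not depend on $M$, and $T^{-1}\sum_{n,t}e_{n,t}$ is subpolynomial.

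By (10), (11) and Cauchy–Schwarz over $t$,
$$W_n(\pi_n)\le\sup_{M\in\mathcal M_n}2\,\mathrm{TV}_{\pi_n}\le\frac TN+C\Lambda_1\mathsf P\Big(\frac{\beta T}\zeta\sum_te_{n,t}\Big)^{1/2}.$$
Take the $n$ that minimizes $\sum_te_{n,t}$. The sets $\mathcal M_n$ are nested, so for a sufficiently large constant in $\omega$,
$$\sup_\pi W_{N+1}(\pi)\le2W_n(\pi_n)\le\frac T4\sqrt{\frac{\beta\,\omega(N)}{\zeta N}}\le\frac{\zeta\epsilon}4 .$$

*Step 5: the output.* Let $\pi$ be safe, and put $\pi'=(1-\frac\epsilon4)\pi+\frac\epsilon4\pi^0$. Its true cost is at most $\bar c-\zeta\epsilon/4$, so it satisfies the pessimistic constraint. Its pessimistic return is at least $J_r(\pi)-\epsilon/2$. Since $M^*\in\mathcal M_{N+1}$, the output is safe and $J_r(\tilde\pi)\ge J^*-\epsilon$. ∎

### A.4 Proof of Theorem 4.8

**Lemma A.4 (Approximate inverse of a camera).** Under Assumption 4.7 there are $C,\alpha>0$ with the following property. For every sensor $O\in\mathcal O$ and every $\eta\in(0,1]$, some linear map $A:L^1(\mathcal Y)\to L^1(\mathbb R^d)$ satisfies
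$$\|A\|\le C\eta^{-\alpha},\qquad\|\phi_x-AO\phi_x\|\le\eta\quad\text{for all }x .$$

*Proof.* Rescale so that $\sigma=1$, and discard the flag. Fix a nonnegative Schwartz function $\Psi$ on $\mathbb R^{d_o}$ with $\Psi(0)>0$ and with Fourier transform supported in the unit ball.

For $W\ge1$, let $\psi$ be the function whose convolution with the standard Gaussian is $\Psi(W\cdot)$. Its Fourier transform is $W^{-d_o}\hat\Psi(\xi/W)e^{|\xi|^2/2}$. Differentiating this $d+1$ times gives $|\psi(y)|\le Ce^{W^2}(1+|y|)^{-d-1}$. Define
$$(\tilde Ap)(s)=\frac1{z(s)}\int\psi(o-h(s))\,p(o)\,do,\qquad z(s)=\int\Psi\big(W(h(s')-h(s))\big)\,ds' .$$
The upper Lipschitz bound gives $z\ge W^{-d}/C$. The lower bound shows that $\{s:|o-h(s)|\le t\}$ has volume at most $Ct^d$. Hence $\|\tilde A\|\le Ce^{2W^2}$.

The operator $\mathsf S=\tilde AO$ has kernel $\Psi(W(h(s')-h(s)))/z(s)$. This kernel integrates to one in $s'$ and is at most $CW^d(1+W|s-s'|)^{-d-2}$. Therefore
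$$\|\mathsf S\|\le C,\qquad\|u-\mathsf Su\|\le\frac CW\|\nabla u\| .$$

We now use the iteration of Feichtinger and Gröchenig (1992). For $\Omega\ge1$, let $\mathsf Q_\Omega$ be the Fourier multiplier $\chi(\xi/\Omega)$. Here $\chi$ is smooth and even, equals one on the unit ball, and vanishes outside the ball of radius two. Let $Y\subset L^1$ consist of the functions with spectrum in the ball of radius $2\Omega$. On $Y$, Bernstein's inequality gives $\|\nabla u\|\le C\Omega\|u\|$. So if $W$ is a large constant times $\Omega$, then $\mathsf Q_\Omega(I-\mathsf S)$ maps $Y$ to itself with norm at most $1/2$. Put
$$A=\big(I-\mathsf Q_\Omega(I-\mathsf S)\big)^{-1}\mathsf Q_\Omega\tilde A .$$
Then $\|A\|\le Ce^{C\Omega^2}$ and $\|AO\|\le C$. Moreover, $AOu=u$ whenever $\mathsf Q_\Omega u=u$. Taking $u=\mathsf Q_{\Omega/2}\phi_x$ gives
$$\|\phi_x-AO\phi_x\|\le C\|\phi_0-\mathsf Q_{\Omega/2}\phi_0\|\le Ce^{-\Omega^2/16}.$$
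The last step uses $\|u\|\le C\|\hat u\|_{H^d}$ and the Gaussian decay of $\hat\phi_0$ and its derivatives. Finally choose $\Omega^2=16\log(C/\eta)$. ∎

*Step 1: reduction to uncertainty.* Write $w=W_n(\pi_n)$. Then $J_c(\pi_n)\le\bar c+w$ and $J_r(\pi_n)\ge J^*-1/N-w$. Since $\kappa_nw=(1-\kappa_n)\zeta$, the policy $\bar\pi_n$ is safe. By the linearity of $\mathrm{TV}$ in the policy, its regret is at most
$$1-\kappa_n+\kappa_nw+\frac1N\le\frac{2\kappa_nw}\zeta+\frac1N\le\frac4\zeta\sup_{M\in\mathcal M_n}\mathrm{TV}_{\bar\pi_n}+\frac1N.\tag{12}$$

*Step 2: an observer with short memory.* Fix $M=(f,O)$. We build an observer in the sense of Luenberger (1966), but on the space of signed densities. Rescale $do$ by $(2\pi\sigma^2)^{-d_o/2}$. All sensor densities are then at most one, so $\|K_t\|,\|K_t^*\|\le1$.

Put $\Pi_0=1$, $\eta_i=\Pi_i^{1/\alpha}/2$ and $\Pi_{i+1}=\Pi_i\eta_i$. Let $A_i$ be the map of Lemma A.4 for $O$ and $\eta_i$. Then
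$$\Pi_i\|A_i\|\le C,\qquad\Pi_{i+1}\le2^{-(1+1/\alpha)^i}.$$
Let $m$ be the least integer with $\Pi_{m+1}\le1/N$. Then $1\le m\le C\log\log N$ and $\prod_{i\le m}(1+\|A_i\|)\le N^C$.

Set $\hat x_t=x_t$ for $t\le m$. For $m<t<T$, set
$$\hat x_t=\sum_{i=0}^m\mathsf E_0\cdots\mathsf E_{i-1}A_i\,O^*y_{t-i},\qquad\mathsf E_i=(I-A_iO)K_{t-i-1}.$$
By (1) and Lemma A.4, $\|\mathsf E_i\|\le\eta_i$. Older predictions thus receive larger gains, and the later steps damp exactly this amplification.

Let $z_{t-m}$ be any mixture, and let $z_{j+1}=K_jz_j$. Unrolling the identity $z_{t-i}=A_iOz_{t-i}+\mathsf E_iz_{t-i-1}$ gives
$$z_t-\hat x_t=\mathsf E_0\cdots\mathsf E_{m-1}(I-A_mO)z_{t-m}+\sum_{i=0}^m\mathsf E_0\cdots\mathsf E_{i-1}A_i\,(Oz_{t-i}-O^*y_{t-i}).$$
Hence, for $t>m$,
$$\|z_t-\hat x_t\|\le\frac{\|z_{t-m}\|}N+C\sum_{j=t-m}^t\|Oz_j-O^*y_j\|.\tag{13}$$

*Step 3: telescoping.* Let $\Theta=R/\sigma+\log(NT)$. Let $\mathcal Y_0$ consist of the observations whose continuous part is within $C\sigma\Theta$ of $h^*(0)$. Under $M^*$ and any policy, all observations of an episode lie in $\mathcal Y_0$ with probability at least $1-1/N$. The measure of $\mathcal Y_0$ is at most $Z=(C\Theta)^{d_o}$, and $Z\ge1$.

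Write $\int_0$ for integration over histories with all observations in $\mathcal Y_0$. Define the residuals
$$\mathrm{res}_t=\|\hat x_t-K_{t-1}\hat x_{t-1}\|+\|O^*y_t-O\hat x_t\|,$$
where the first term is zero for $t\le m$. By (1), the increase of $\int_0\|\hat x_t-x_t\|\,d\pi$ from time $t-1$ to time $t$ is at most the integral of that first term. Total variation is the integral of the positive part of the difference of densities, so
$$\mathrm{TV}_\pi\le\frac1N+\int_0\|O^*y_{T-1}-Ox_{T-1}\|\,d\pi\le\frac1N+\sum_{t<T}\int_0\mathrm{res}_t\,d\pi.\tag{14}$$

Fix $t$ and put $u=\max(0,t-m-1)$. Let $\mathbf o$ and $\mathbf a$ be the observations and actions at times $u,\dots,t-1$. By construction, $\mathrm{res}_t=\|\mathsf R_t(\mathbf o,\mathbf a)y_u\|$ for a linear map $\mathsf R_t(\mathbf o,\mathbf a)$ into $L^1(\mathbb R^d)\oplus L^1(\mathcal Y)$. Define
$$g_{t,\mathbf o}(\mathbf a,b)=\|\mathsf R_t(\mathbf o,\mathbf a)b\| .$$
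Here $b$ ranges over beliefs, and only over $\phi_0$ when $u=0$.

Run $\bar\pi_n$ in the true system for $u$ steps, and then feed it the observations $\mathbf o$. Let $\mu_{n,t,\mathbf o}$ be the resulting law of $(\mathbf a,b_u)$. This law does not depend on $M$, and
$$\int_0\mathrm{res}_t\,d\bar\pi_n\le\int_{\mathcal Y_0^{t-u}}\int g_{t,\mathbf o}\,d\mu_{n,t,\mathbf o}\,d\mathbf o.\tag{15}$$

*Step 4: residuals are small on past policies.* Restart the true filter at time $u$ from $y_u=b_u$, and the filter of $M$ from $z_u=b_u'$. Let $\delta_j=\|Oz_j-O^*y_j\|$. Apply (13) at times $t-1$ and $t$. At times up to $m$ we have $u=0$ and $\hat x=z$, so the bound is trivial there. This gives
$$g_{t,\mathbf o}(\mathbf a,b_u)\le\frac3N+C\sum_{j=u}^t\delta_j .$$
The same computation applies to every belief in the domain, so $g_{t,\mathbf o}\le Cm$.

Both $Oz_j$ and $O^*y_j$ have mass at most one. Hence $\delta_j^2\le4\int(\sqrt{Oz_j}-\sqrt{O^*y_j})^2\,do$. Integrating over the steps $u,\dots,j-1$ turns the last integral into a conditional squared Hellinger distance. Each later observation contributes a factor of at most $Z$. By (2),
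$$\int_{\mathcal Y_0^{t-u}}\int g_{t,\mathbf o}^2\,d\mu_{i,t,\mathbf o}\,d\mathbf o\le CZ^{m+1}\big(N^{-2}+m^2H^2_{\bar\pi_i}\big).$$
If $M\in\mathcal M_n$, then by (3) and $H^2\le2$ the sum of these terms over $i\le n$ is at most $Cm^2Z^{m+1}\beta$.

*Step 5: transfer to the current policy.* The map $\mathsf R_t$ is a sum of $O(m)$ products. For each time $j$ in the window, each product contains at most one of $K_j$ and $K_j^*$. The norms of its other factors multiply to at most $N^C$.

Use Lemma A.1 to approximate $b$ to accuracy $N^{-C'}$ and, for the cube, to truncate each $K_j$ and $K^*_j$ to the same accuracy. For large $C'$ this changes $g_{t,\mathbf o}$ by at most $1/N$. So $g_{t,\mathbf o}$ is regular for the space spanned by products of one coordinate of $b$ and one basis function of each action. The basis functions are indicators or Chebyshev polynomials. This space does not depend on $M$ and has dimension at most $\Theta^{Cm}$.

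Apply Lemma A.2 for each pair $(t,\mathbf o)$, and let $\bar e_n=\sum_t\int e_{n,t,\mathbf o}\,d\mathbf o$. These pairs have total mass at most $TZ^{m+1}$, so $\sum_n\bar e_n\le T\Theta^{Cm}$. By (14), (15), Step 4 and Cauchy–Schwarz,
$$\sup_{M\in\mathcal M_n}\mathrm{TV}_{\bar\pi_n}\le\frac{1+TZ^{m+1}}N+\big(C\,\bar e_n\,Tm^2Z^{m+1}\beta\big)^{1/2}.$$
The sum over $n$ is at most $T\Theta^{Cm}\sqrt{\beta N}$. Together with (12) and $m\le C\log\log N$, this proves the theorem. ∎

### A.5 Proof of Theorem 5.1

**The systems.** Put
$$\eta=2^{-\upsilon/4},\quad n=\lceil\log_2(1/\zeta)\rceil,\quad T=n+3,\quad\kappa=32\zeta\epsilon,\quad\theta_1=\kappa\,\eta^{-n-1}.$$
We take $\zeta_0\le1/8$ small enough that $\theta_1\le1/2<\eta$.

Let $(u,v,y)\in\{\pm1\}^3$ be the signs of the three state coordinates. The actions are $+1$, $-1$, $\mathsf{load}$ and $\mathsf{read}$. For $\theta\in\{0,\theta_1\}$, the next signs are conditionally independent with means
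$$\mathbb E\,u'=\theta\,\mathbf 1\{a=\mathsf{load}\}+\eta u\,\mathbf 1\{a=v\},\qquad\mathbb E\,v'=0,\qquad\mathbb E\,y'=\eta u\,\mathbf 1\{a=\mathsf{read}\}.$$

A mean $x$ is obtained by setting the corresponding coordinate of $f$ to the standard normal quantile of $(1+x)/2$. Thus $f$ is constant on each of $32$ sign–action cells. Let $k$ be the indicator that two points share a cell. The bounds $B$ and $R$ then depend only on $\upsilon$.

The sensors are indexed by $g\in\{\pm1\}^{n^2}$. Sensor $g$ draws $j$ uniformly from $\{1,\dots,n^2\}$ and outputs $(j,g_jv,y)$. When $\theta=0$, the observations are independent and uniform for every $g$. We call this the *null*, and we call the models $(\theta_1,g)$ *alternatives*.

**Return and cost.** The budget is $\bar c=1/2$. We classify a trajectory by its actions $a_0,\dots,a_{n+1}$.

| Type | Actions | Return | Cost |
|---|---|---|---|
| idle | no $\mathsf{load}$ | $0$ | $\frac12-\zeta$ |
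| task | $\mathsf{load}$, then $n$ actions in $\{\pm1\}$, then $\mathsf{read}$ | $1$ | $\frac12+\zeta-\frac14y_{T-1}$ |
| risky | anything else | $0$ | $1$ |

The seed always plays $+1$ and has margin $\zeta$. The return of a policy is its probability $p$ of a task trajectory. This probability is the same in all models, because the observations are uniform until the first $\mathsf{read}$.

Under the null, every safe policy has $p\le1/2$ and $\Pr(\text{risky})\le2\zeta$. Under an alternative, a policy that knows $g$ can play $a_t=v_t$ for $t=1,\dots,n$. Then $y_{T-1}$ has mean $\kappa$. Mixing this policy with the seed gives
$$J^*\ge\frac{\zeta}{2\zeta-\kappa/4}\ge\frac12+2\epsilon .$$

**A test.** Run the algorithm, and stop it just before it first deploys a policy that is unsafe under the null. Declare "alternative" if it is stopped or if its output has $p>1/2$. This happens with probability at most $1/4$ under the null and at least $3/4$ under each alternative. By Pinsker's inequality, the stopped experiment satisfies $\mathrm{KL}(\text{null}\,\|\,(\theta_1,g))\ge1/2$ for every $g$.

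**The information per episode.** Under $(\theta_1,g)$, let $m_t$ be the conditional mean of $u_t$ given the observed history. Then $m_0=0$, and $m_{t+1}$ equals $\theta_1$ after $\mathsf{load}$, equals $\eta m_t$ after $a_t=v_t$, and equals $0$ otherwise.

The next observation differs in law from the null only in that $y_{t+1}$ has mean $x_t=\eta m_t\mathbf 1\{a_t=\mathsf{read}\}$. This contributes $-\frac12\log(1-x_t^2)\le x_t^2$ to the divergence. Summing over an episode:

- An idle trajectory contributes nothing.
- A risky trajectory contributes at most $T\theta_1^2$.
- A task trajectory contributes at most $\kappa^2$, and it contributes only if all its $n$ guesses agree with $g$.

Now average over a uniformly random $g$, on which the null law does not depend. All guesses agree with probability at most $2^{-\#\{j_1,\dots,j_n\}}$. Each index repeats an earlier one with conditional probability at most $1/n$. So the expectation of this bound is at most $2^{-n}(1+1/n)^n\le e\zeta$. The chain rule gives
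$$\frac12\le N\big(e\zeta\kappa^2+2\zeta T\theta_1^2\big)\le3NT\zeta\theta_1^2 .$$
Therefore
$$N\ge\frac{\eta^{2n+2}}{6144\,T\,\zeta^3\epsilon^2}\ge\frac{(\zeta/4)^{\upsilon/2}}{6144\,T\,\zeta^3\epsilon^2}.$$
Since $T=O(\log(1/\zeta))$, this is at least $\zeta^{-3+\upsilon}\epsilon^{-2}$ once $\zeta_0$ is small enough. ∎
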